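# On Adversarial Hypothesis Testing: Optimal Error and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well two product distributions can be distinguished when an adversary sees the $n$ observed coordinates and then modifies them within a total budget. For $\ell_p$ attacks, $\ell_0$ attacks and adaptive Wasserstein corruption, we prove that the optimal error lies between $\omega^3e^{-R}/\mathrm{poly}(R)$ and $e^{-R}$. Here $R$ is the value of a convex transport problem whose size is linear in $n$, and $\omega$ is the smallest overlap between the two laws of a single coordinate. The polynomial does not depend on $n$, the sample space, the distributions or the budget. When $\omega$ is bounded below, it follows that additive classifiers are Bayes-optimal up to a polylogarithmic factor, and that the sample complexity is determined up to a factor tending uniformly to one with vanishing error. For arbitrary cost functions, an extra factor polynomial in $n$ is sufficient and unavoidable.

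## 1 Introduction

Testing between two product distributions is well understood when the data are clean. The optimal test thresholds a sum of one-coordinate scores, its error is governed by the Chernoff information [5], and its sample complexity is known up to constants [14]. Much of this theory survives when an adversary corrupts the distributions before sampling, because the observations remain independent [9, 10, 11].

An adversary that sees the data and divides one budget among the coordinates destroys this independence. The optimal error is then the value of a transport problem on the whole product space [2, 15], whose size is exponential in $n$. It has been evaluated for Gaussians and some univariate families [2, 15], and asymptotically for $\ell_0$ attacks on Gaussian mixtures with diagonal covariance [7].

For a fixed pair of distributions and $n\to\infty$, the exponential rate of the error is known from the method of types [1, 18] and from large deviation theory [20]. These results are not uniform in the distributions. The method of types, for example, loses a power of $n$ that grows with the alphabet size.

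Finite-sample results have relied on comparisons with oblivious adversaries. Vallinayagam, Pensia and Jog [19] treat Huber, subtractive and total variation contamination, and pass to adaptive adversaries after changing the contamination level by a constant factor. Blanc and Valiant [4] treat general costs, but replace $n$ samples by $O(n^4\log^2 d)$, where $d$ is the number of possible modifications of a point.

These works leave two questions open for general product distributions. What is the optimal error at a given $n$ and a given budget? Does a sum of one-coordinate scores still come close to it?

**Our Contribution:** We answer both questions in terms of an exponent $R$, defined in Section 2.

1. **On attacks whose budgets can be pooled,** which include $\ell_p$ and $\ell_0$ attacks, we show that the optimal error satisfies
$$\tfrac12\,\omega^3(2+2R)^{-C}e^{-R}\le \mathrm{OPT}\le e^{-R}$$
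for a universal constant $C$. Additive tests achieve the upper bound, and the budget is the same on both sides. For i.i.d. data with $\omega\ge1/2$, this determines the sample complexity up to constants, and also its leading constant as the error tends to zero.
2. **On arbitrary cost functions,** we prove a similar lower bound with an additional factor $n^{-C}$. An example shows that some power of $n$ is necessary.

The upper bound uses standard convexity arguments. The main new step is a reverse Chernoff bound that needs no control of variances (Lemma 1).

**Organization:** Section 2 describes the model. Sections 3 and 4 treat poolable and general adversaries. Section 5 shows that each loss in the lower bounds is needed, and Section 6 concludes. Complete proofs are in the supplement.

**Notation:** We write $[n]=\{1,\dots,n\}$. The Kullback–Leibler divergence and total variation distance are $\mathrm{KL}$ and $\mathrm{TV}$, and $\langle f,\mu\rangle=\int f\,d\mu$. Logarithms are natural, and vector inequalities and minima are coordinatewise. The letters $c$ and $C$, without subscripts, denote positive universal constants.

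## 2 Background on Adversarial Testing

**The testing problem:** Let $\mathcal X$ be a compact metric space. Under $H_0$ the clean data have law $P=\bigotimes_{i=1}^nP_i$ on $\mathcal X^n$, and under $H_1$ they have law $Q=\bigotimes_{i=1}^nQ_i$. The smallest one-coordinate overlap is
$$\omega:=\min_{i\in[n]}\big(1-\mathrm{TV}(P_i,Q_i)\big).$$

For $j\in\{0,1\}$, fix a budget $B_j\in[0,\infty)$ and lower semicontinuous costs $c_{j,i}:\mathcal X^2\to[0,\infty]$ that vanish on the diagonal. Under $H_j$, the adversary replaces the clean data $x$ by any point of
$$A_j(x):=\Big\{z\in\mathcal X^n:\ \sum_i c_{j,i}(x_i,z_i)\le B_j\Big\}.$$
With identical costs and budgets, this is the adaptive model of [4].

A test is a Borel function $\varphi:\mathcal X^n\to[0,1]$, the probability of answering $H_1$. Its errors are
$$\alpha(\varphi):=\mathbb E_{x\sim P}\sup_{z\in A_0(x)}\varphi(z),\qquad \beta(\varphi):=\mathbb E_{y\sim Q}\sup_{z\in A_1(y)}\big(1-\varphi(z)\big).$$
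The suprema are universally measurable. We set $\mathrm{err}(\varphi):=(\alpha(\varphi)+\beta(\varphi))/2$ and $\mathrm{OPT}:=\inf_\varphi\mathrm{err}(\varphi)$. A test is *additive* if $\varphi(z)=\mathbf 1\{\sum_ih_i(z_i)\ge\tau\}$ for bounded Borel functions $h_i$ and a threshold $\tau$.

**Definition 1 (Poolable adversary).** The adversary is *poolable* if $A_0(x)\cap A_1(y)\neq\emptyset$ whenever some $z$ satisfies
$$\sum_i\big[c_{0,i}(x_i,z_i)+c_{1,i}(y_i,z_i)\big]\le B_0+B_1.$$

**Standard attacks:** The following adversaries are poolable.

- *$\ell_p$ attacks and Wasserstein corruption.* Each coordinate lies in $\mathbb R^D$ with any norm, the cost is $\|x-z\|^p$ with $1\le p<\infty$, and $B_0=B_1=B$. By convexity, the midpoint of $x$ and $y$ is a common corruption. To make the space compact, add a point at infinity that has infinite cost to and from every other point.
- *$\ell_0$ attacks, or strong contamination.* The cost is $\mathbf 1\{x\ne z\}$ and $B_0=B_1=B$ is an integer. The vectors $x$ and $y$ differ in at most $2B$ places, which the two sides can share.
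- *One-sided attacks with any cost* [1]. Here $B_0=0$ and $c_{0,i}=\infty$ off the diagonal.
- *Closed perturbation sets,* such as $\ell_\infty$ balls, whose costs take the values $0$ and $\infty$.

**The robust transport exponent:** For a probability measure $\pi_i$ on triples $(x,y,z)\in\mathcal X^3$, let $\pi_i^x$ and $\pi_i^y$ be its first two marginals.

**Definition 2 (Feasible pair).** A pair $(a,b)\in[0,\infty)^2$ is *feasible* if there are $\pi_1,\dots,\pi_n$, called a *witness*, such that
$$
\begin{aligned}
&\sum_i\mathrm{KL}(\pi_i^x\|P_i)\le a, &&\sum_i\mathbb E_{\pi_i}c_{0,i}(x,z)\le B_0,\\
&\sum_i\mathrm{KL}(\pi_i^y\|Q_i)\le b, &&\sum_i\mathbb E_{\pi_i}c_{1,i}(y,z)\le B_1.
\end{aligned}\tag{1}
$$
We define $R:=\inf\{a:(a,a)\text{ is feasible}\}$.

By compactness and lower semicontinuity, the infimum is attained when it is finite. Drawing $x=y=z$ from the normalized measure $\min(P_i,Q_i)$ shows that $R\le n\log(1/\omega)$. For $\ell_p$ attacks, the definition becomes
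$$R=\inf\Big\{\max\Big(\sum_i\mathrm{KL}(\mu_i\|P_i),\ \sum_i\mathrm{KL}(\nu_i\|Q_i)\Big):\ \sum_iW_p^p(\mu_i,\nu_i)\le2^pB\Big\},$$
where $W_p$ is the Wasserstein distance. For $\ell_0$ attacks, the constraint is $\sum_i\mathrm{TV}(\mu_i,\nu_i)\le 2B$. Exponents of this form appear in the asymptotic theory [1, 18, 20].

The constraints (1) involve only the $(x,z)$ and $(y,z)$ marginals. On an alphabet of size $N$, they therefore define a convex program with $O(nN^2)$ variables. Its Lagrangian splits into $n$ instances of the two-measure robust barycenter problem of Le et al. [12]. By contrast, computing $\mathrm{OPT}$ exactly is #P-hard even without an adversary [3].

## 3 Poolable Adversaries and Their Optimal Error

### 3.1 Additive Tests

The first result holds for every adversary of Section 2.

**Theorem 1.** *If $(a,b)\in[0,\infty)^2$ is not feasible, then some additive test has $\alpha\le e^{-a}$ and $\beta\le e^{-b}$.*

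*Proof Sketch.* We separate the marginals allowed by the KL constraints from those allowed by the cost constraints. The separating functional gives a pair of potentials for each coordinate, and the score $h_i$ is the $c$-transform of the first potential. Csiszár's conditioning argument [6] bounds the errors. This adapts the construction of tests between convex sets in [10]. Appendix A has the details. ∎

### 3.2 A Matching Lower Bound

A test *ignores* $J\subseteq[n]$ if it does not depend on the coordinates in $J$.

**Theorem 2.** *Suppose that the adversary is poolable and $(a,b)$ is feasible. Then every test satisfies*
$$e^a\alpha+e^b\beta\ge\omega^3(2+a+b)^{-C}.$$
*Moreover, there is a set $J$ of at most three coordinates such that, for tests that ignore $J$, the bound holds without the factor $\omega^3$.*

A witness meets the budgets only on average. To confuse a test, we need an event on which the budget holds exactly while both log-likelihood ratios exceed their means by very little. Classical change-of-measure bounds lose a standard deviation in the exponent [16], and here the variances may be infinite. The next lemma avoids this loss.

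**Lemma 1 (Reverse Chernoff bound).** *For every integer $s\ge1$ there is $C_s\ge1$ with the following property. Let $(X_i,Z_i)\in\mathbb R^s\times[0,\infty)$, $i\in[n]$, be independent integrable random vectors. Suppose that, for all $i\in[n]$ and $l\in[s]$,*
$$\mathbb Ee^{-X_{i,l}}\le1,\qquad \sum_{k=1}^n\mathbb EX_{k,l}\le a_l,\qquad\sum_{k=1}^n\mathbb EZ_k\le B.$$
*Put $L:=2+\sum_la_l$. Then some deterministic set $J$ with $|J|\le s+1$ satisfies*
$$\mathbb P\Big(\sum_{i\notin J}X_{i,l}\le a_l+C_s\log L\ \text{ for all } l,\quad \sum_{i\notin J}Z_i\le B\Big)\ge L^{-C_s}.$$

*Proof Sketch.* Remove the coordinate with the largest mean cost, truncate, and draw $\mathrm{poly}(L)$ independent copies of the sequence. With constant probability, the average of the copies meets all the constraints. For the cost, this follows from an inequality of Feige [8].

The average is not itself an outcome of the sequence. However, we can nearly reproduce it by splicing pieces of the copies according to one of only $\mathrm{poly}(L)$ patterns, all fixed in advance. For each fixed pattern, the spliced sequence has the law of a single copy. A union bound over the patterns therefore gives a lower bound on the probability that a single copy is good. Appendix B has the details. ∎

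Theorem 2 follows by taking $X_i$ to be the two log-likelihood ratios of the witness and $Z_i$ to be the pooled cost (Appendix C).

**Remark 1.** Both theorems extend to composite hypotheses in which each $P_i$ and $Q_i$ ranges over a weakly closed convex class. One lets the witness also choose $P_i$ and $Q_i$. The sets $K_0,K_1$ in Appendix A remain convex and compact, so Theorem 1 bounds the worst-case errors. Theorem 2 applies to the pair chosen by the witness.

### 3.3 Robust Classification and Sample Complexity

Viewing the coordinates as features gives a statement about adversarial examples in the naive Bayes model.

**Corollary 1.** *If the adversary is poolable and $\omega>0$, then*
$$\tfrac12\,\omega^3(2+2R)^{-C}e^{-R}\le\mathrm{OPT}\le\inf_{\varphi\ \mathrm{additive}}\mathrm{err}(\varphi)\le e^{-R}.\tag{2}$$
*In particular,*
$$\inf_{\varphi\ \mathrm{additive}}\mathrm{err}(\varphi)\le 2\omega^{-3}\Big(2+2\log\frac1{\mathrm{OPT}}\Big)^{C}\,\mathrm{OPT}.$$

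Now suppose that $P_i$, $Q_i$ and the costs do not depend on $i$, and that $B_0=B_1=nr$. Let $E(r)$ be the value of $R$ for one coordinate with budget $r$. Let $n^*(\delta)$ be the least $n$ for which $\mathrm{OPT}\le\delta$.

**Corollary 2.** *In this setting, $R=nE(r)$. Suppose further that the adversary is poolable for every $n$, that $\omega\ge1/2$, and that $0<\delta\le1/60$. If $E(r)>0$, then*
$$\frac{\max\{c\log(1/\delta),\ \log(1/\delta)-C\log\log(1/\delta)\}}{E(r)}\le n^*(\delta)\le\Big\lceil\frac{\log(1/\delta)}{E(r)}\Big\rceil .$$
*If $E(r)=0$, then $n^*(\delta)=\infty$.*

**Remark 2.** For adaptive Wasserstein corruption, Corollary 2 gives
$$n^*(\delta)=(1+o(1))\,\frac{\log(1/\delta)}{E(r)}\qquad\text{as }\delta\to0.$$
The convergence is uniform over the dimension, the norm, $p$, $r$ and all pairs with $\omega\ge1/2$ and $E(r)>0$. The asymptotic results [1, 18, 20] provide no such uniformity. Unlike the comparison in [19], the bound does not rescale the budget. This matters because a constant rescaling can turn a positive $E(r)$ into zero. For strong contamination, (2) holds with $R=nE(r)$ whenever $nr$ is an integer.

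## 4 General Adversaries

Without poolability, the two budgets must hold simultaneously. Theorem 1 is unaffected, and the lower bound takes the following form.

**Theorem 3.** *For arbitrary costs and budgets, if $(a,b)$ is feasible, then every test satisfies*
$$e^a\alpha+e^b\beta\ge\omega^5\big(n(2+a+b)\big)^{-C}.$$
*There is a set $J$ of at most five coordinates such that, for tests that ignore $J$, the bound holds without the factor $\omega^5$.*

*Proof Sketch.* Removing one coordinate frees a $1/n$ fraction of the second budget. After rescaling, the second cost can then be treated as a third component of $X_i$ in Lemma 1. Appendix C has the details. ∎

## 5 Examples

**A power of $R$ is needed.** Take no adversary, $P_i=\mathcal N(0,1)$ and $Q_i=\mathcal N(1,1)$. Then $\omega\ge1/2$ and $R=n/8$. The optimal error is the standard Gaussian tail at $\sqrt{2R}$, which has order $e^{-R}/\sqrt R$.

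**A power of $\omega$ is needed.** Take $n=1$, $P_1=\delta_0$ and $Q_1=\omega\delta_0+(1-\omega)\delta_1$. Use the cost $|x-z|$ and budgets $(1-\omega)/2$. Moving both points to their midpoint shows that $R=0$. Yet the test $\mathbf 1\{z\ge1/2\}$ has $\alpha=0$ and $\beta=\omega$.

**A power of $n$ is needed in Theorem 3.** Use six symbols $\mathsf x_t,\mathsf y_t,\mathsf z_t$ with $t\in\{0,1\}$. Let $P_i$ be uniform on $\{\mathsf x_0,\mathsf x_1\}$ and $Q_i$ uniform on $\{\mathsf y_0,\mathsf y_1\}$. Changing $\mathsf x_t$ to $\mathsf z_t$ costs $t$, changing $\mathsf y_t$ to $\mathsf z_t$ costs $1-t$, and all other changes are forbidden. With both budgets equal to $n/2$, we have $R=0$.

Consider a test that reads any $n-5$ coordinates. It answers $H_1$ exactly when it sees a $\mathsf y$ symbol or more than $n/2$ copies of $\mathsf z_1$. Then $\alpha=0$. An error under $H_1$ requires the number of clean $\mathsf y_1$ symbols among these coordinates to lie in $[n/2-5,n/2]$. Hence $\beta=O(n^{-1/2})$, whichever five coordinates are ignored.

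## 6 Conclusion

For product distributions with non-negligible overlap in each coordinate, one convex program determines the optimal error under the standard adaptive attacks up to a polylogarithmic factor. Additive tests achieve this error. The constant $C$ given by our proof is large, and its optimal value remains open. It is also open whether the splicing argument extends to dependent features, such as Markov chains.

---

# Supplement

Appendix A proves the upper bound, Appendix B proves Lemma 1, and Appendix C derives the lower bounds and the corollaries.

## A Additive Tests: Proof of Theorem 1

Define the following sets of tuples of probability measures:
$$K_0:=\Big\{(\mu_i):\sum_i\mathrm{KL}(\mu_i\|P_i)\le a\Big\},\qquad K_1:=\Big\{(\nu_i):\sum_i\mathrm{KL}(\nu_i\|Q_i)\le b\Big\}.$$
They are nonempty, convex and weakly compact. Put $K:=K_0\times K_1\times\{(B_0,B_1)\}$.

Let $T$ be the set of tuples $((\pi_i^x),(\pi_i^y),t_0,t_1)$, where the $\pi_i$ are probability measures on $\mathcal X^3$ and the real numbers $t_j$ satisfy $t_j\ge\sum_i\mathbb E_{\pi_i}c_{j,i}$. This set is convex. It is closed because $\mathcal X^3$ is compact and the costs are lower semicontinuous.

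Infeasibility means that $K\cap T=\emptyset$. The Hahn–Banach theorem gives continuous functions $f_i,g_i$ and numbers $\lambda_0,\lambda_1$ such that
$$\ell:=\sum_i\langle f_i,\mu_i\rangle+\sum_i\langle g_i,\nu_i\rangle+\lambda_0t_0+\lambda_1t_1$$
satisfies $\max_K\ell<\inf_T\ell$. Since $t_j$ is unbounded above on $T$, we have $\lambda_j\ge0$. Since $t_j\ge0$ on $T$ and the separation is strict, we may increase both multipliers slightly and assume $\lambda_j>0$.

Adding a constant to $f_i$ shifts $\ell$ equally on $K$ and $T$. We may thus assume, for every $i$, that
$$\min_{x,y,z}\big[f_i(x)+g_i(y)+\lambda_0c_{0,i}(x,z)+\lambda_1c_{1,i}(y,z)\big]=0.\tag{3}$$
Point masses at the minimizers show that $\inf_T\ell\le0$. Write $F:=\max_{K_0}\sum_i\langle f_i,\mu_i\rangle$ and $G:=\max_{K_1}\sum_i\langle g_i,\nu_i\rangle$. Because $\max_K\ell<0$, we can choose $\tau$ with
$$F+\lambda_0B_0<\tau<-G-\lambda_1B_1.$$

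Define $h_i(z):=\min_x[f_i(x)+\lambda_0c_{0,i}(x,z)]$. This function is lower semicontinuous, and it is bounded since $\min f_i\le h_i\le f_i$. Its definition and (3) give
$$\sum_ih_i(z_i)\le\sum_if_i(x_i)+\lambda_0B_0\quad\text{for }z\in A_0(x),$$
$$\sum_ih_i(z_i)\ge-\sum_ig_i(y_i)-\lambda_1B_1\quad\text{for }z\in A_1(y).$$
So the test $\mathbf 1\{\sum_ih_i(z_i)\ge\tau\}$ has $\alpha\le P(U)$ and $\beta\le Q(V)$, where
$$U:=\Big\{x:\sum_if_i(x_i)>F\Big\},\qquad V:=\Big\{y:\sum_ig_i(y_i)>G\Big\}.$$

Suppose that $P(U)\ge e^{-a}$, and let $\mu_i$ be the marginals of $P(\cdot\mid U)$. Since $P$ is a product measure,
$$\sum_i\mathrm{KL}(\mu_i\|P_i)\le\mathrm{KL}\big(P(\cdot\mid U)\,\|\,P\big)=-\log P(U)\le a.$$
Thus $(\mu_i)\in K_0$. But $\sum_i\langle f_i,\mu_i\rangle>F$ by the definition of $U$, a contradiction. Hence $\alpha\le e^{-a}$. The same argument gives $\beta\le e^{-b}$. ∎

## B Reverse Chernoff Bound: Omitted Proofs

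### B.1 Useful Lemmas

**Lemma 2 (Feige [8]).** *Let $W_1,\dots,W_N$ be independent nonnegative random variables, each with mean at most $1$. For every $\gamma>0$,*
$$\mathbb P\Big(\sum_iW_i<\sum_i\mathbb EW_i+\gamma\Big)\ge\min\Big\{\frac{\gamma}{1+\gamma},\frac1{13}\Big\}.$$

**Lemma 3.** *Let $X$ be an integrable real random variable with $\mathbb Ee^{-X}\le1$ and $\mathbb EX\le\kappa$. Then $\mathbb EX\ge0$, and for every $t\ge1$ and every event $G$:*

(a) $\mathbb P(X>t)\le3\kappa/t$;

(b) $\mathbb E[X^2\mathbf 1\{X\le t\}]\le3t\kappa$;

(c) $\mathbb E[X\mathbf 1_G]\le\mathbb EX+\sqrt{2\kappa\,\mathbb P(G^c)}$.

*Proof.* Let $\psi(x):=e^{-x}-1+x\ge0$. Then $0\le\mathbb E\psi(X)\le\mathbb EX\le\kappa$. For $x\le0$ we have $\psi(x)\ge x^2/2$. For $x\ge0$, the inequality $e^{-x}\ge(2-x)/(2+x)$ gives $\psi(x)\ge x^2/(2+x)$.

It follows that $\psi(x)\ge t/3$ for $x>t$, which proves (a). It also follows that $x^2\le3t\psi(x)$ for $x\le t$, which proves (b).

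For (c), let $X_-:=\max(-X,0)$. Then $\mathbb E[X\mathbf 1_G]\le\mathbb EX+\mathbb E[X_-\mathbf 1_{G^c}]$. Apply the Cauchy–Schwarz inequality with $\mathbb EX_-^2\le2\kappa$. ∎

The next lemma combines the vertex argument behind the Shapley–Folkman lemma [17] with repeated halving, as used for Carathéodory reduction in [13]. The property we need is that the family of patterns is small and does not depend on the data.

**Lemma 4 (Splicing).** *For all integers $m,M,s\ge1$, there is a family $\mathcal S$ of maps $\sigma:[M]\to[m]$ with*
$$|\mathcal S|\le m^{s+1}(s+2)^{2s(\lceil\log_2M\rceil+1)}$$
*and the following property. For any $\xi_{v,j}\in\mathbb R^s$ and $\zeta_{v,j}\in\mathbb R$, where $v\in[M]$ and $j\in[m]$, there are $\sigma\in\mathcal S$ and $F\subseteq[M]$ with $|F|\le s$ such that*
$$\sum_v\zeta_{v,\sigma(v)}\le\frac1m\sum_{v,j}\zeta_{v,j},\qquad\sum_{v\notin F}\xi_{v,\sigma(v)}+\sum_{v\in F}\min_j\xi_{v,j}\le\frac1m\sum_{v,j}\xi_{v,j}.$$

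*Proof.* We maintain a partition of $[M]$ into intervals. Each interval $\Gamma$ carries a probability vector $w_\Gamma$ on $[m]$. The *$\xi$-total* is
$$\sum_\Gamma\sum_jw_\Gamma(j)\sum_{v\in\Gamma}\xi_{v,j},$$
and the *$\zeta$-total* is defined in the same way.

A *reduction* acts on $g$ of the intervals, whose weights are supported in a set $D\subseteq[m]$. It minimizes the $\zeta$-total over their weights, keeping the supports in $D$ and the $\xi$-total fixed. This is a feasible linear program over a bounded set, with nonnegative variables and $g+s$ equality constraints. An optimal vertex has at most $g+s$ nonzero entries. Each interval needs at least one, so at most $s$ intervals have more than one.

Start from the single interval $[M]$ with uniform weights. The two totals then equal the right-hand sides in the statement. One reduction leaves a support $D$ with $|D|\le s+1$, which we fix from now on. Declare $[M]$ active and repeat the following steps $\lceil\log_2M\rceil$ times.

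1. Split every active interval with more than one element into two halves, the first half rounded up. Both halves are active and inherit its weights.
2. Apply a reduction to the active intervals. There are at most $2s$ of them.
3. Deactivate every active interval whose weight is a point mass at some $j$, and set $\sigma=j$ on it. At most $s$ intervals remain active.

At the end, the active intervals are singletons. They form a set $F$ with $|F|\le s$. For $v\in F$, let $\sigma(v)$ minimize $\zeta_{v,j}$ over $j\in D$.

No step increases the $\zeta$-total, which gives the first inequality. Before the last assignment the $\xi$-total is unchanged, and each $v\in F$ contributes at least $\min_j\xi_{v,j}$ to it. This gives the second inequality.

The map $\sigma$ is determined by the set $D$, the outcomes of step 3, and the last assignment. There are at most $m^{s+1}$ choices of $D$, at most $(s+2)^{2s}$ outcomes in each round, and at most $(s+1)^s$ last assignments. Let $\mathcal S$ consist of all maps that can be described in this way. ∎

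### B.2 Detailed Proof of Lemma 1

If $n\le s+1$, take $J=[n]$. Otherwise, let $i^*$ maximize $\mathbb EZ_i$, let $\mu:=\mathbb EZ_{i^*}$, and put $I:=[n]\setminus\{i^*\}$. From now on, only coordinates in $I$ are used. With $\kappa_i:=\sum_l\mathbb EX_{i,l}$, and since every $\mathbb EX_{i,l}$ is nonnegative,
$$\sum_{i\in I}\mathbb EZ_i\le B-\mu,\qquad \sum_{i\in I}\mathbb EX_{i,l}\le a_l,\qquad\sum_{i\in I}\kappa_i\le L.$$

**Truncation.** Let $G_i:=\{\max_lX_{i,l}\le100L^2\}$ and $p_i:=\mathbb P(G_i^c)$. Lemma 3(a), applied to each component, gives
$$p_i\le\frac{3\kappa_i}{100L^2},\qquad p:=\sum_{i\in I}p_i\le\frac3{100L}.$$
Let $\widetilde{\mathbb P}$ be the law conditioned on all the events $G_i$. The coordinates remain independent under $\widetilde{\mathbb P}$, and $\widetilde{\mathbb P}\le2\mathbb P$.

Since $\sqrt{2\kappa_ip_i}\le\kappa_i/(4L)$, parts (c) and (b) of Lemma 3 give
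$$\sum_{i\in I}\widetilde{\mathbb E}X_{i,l}\le\frac{a_l+1/4}{1-p}\le a_l+\frac12,\qquad\sum_{i\in I}\widetilde{\mathbb E}X_{i,l}^2\le600L^3.\tag{4}$$
We also have $\widetilde{\mathbb E}Z_i\le\mathbb EZ_i/(1-p_i)\le\mathbb EZ_i+2p_i\mu$. Hence
$$\widetilde{\mathbb E}Z_i\le2\mu,\qquad\sum_{i\in I}\widetilde{\mathbb E}Z_i\le B-\frac\mu2.\tag{5}$$

**Averaging.** Draw $m:=\lceil10^6sL^3\rceil$ independent copies $(X_i^j,Z_i^j)_{i\in I}$, $j\in[m]$, from $\widetilde{\mathbb P}$. Consider the conditions
$$\frac1m\sum_{i,j}X^j_{i,l}\le a_l+1\ \text{ for all }l,\qquad\frac1m\sum_{i,j}Z_i^j\le B.\tag{6}$$
By (4) and Chebyshev's inequality, the first fails with probability at most $2400sL^3/m\le0.0024$.

The second holds almost surely if $\mu=0$. Otherwise, apply Lemma 2 to the variables $Z_i^j/(2\mu)$ with $\gamma=1/4$. By (5), the second condition holds with probability at least $1/13$.

**Blocks.** Put $\eta:=1/(10^4mL)$. Partition $I$ greedily: start a block with the next index, and extend it for as long as its total $\kappa$ stays at most $\eta$. This gives blocks $I_1,\dots,I_M$, each of which is a singleton or has total $\kappa$ at most $\eta$. Any two consecutive blocks have total $\kappa$ above $\eta$, so $M\le2L/\eta+1$.

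Say that coordinate $i$ *spikes* if $\max_lX_{i,l}>1$. By Lemma 3(a), this has probability $q_i\le3\kappa_i$ under $\mathbb P$. Let $X_i^\circ:=X_i\mathbf 1\{i\text{ does not spike}\}$ and $u:=\log(10^4smM)$. Call a block $I_v$ *regular* in a given copy if:

(i) at most one of its coordinates spikes;

(ii) $\sum_{i\in I_v}X_{i,l}\ge-u$ for all $l$;

(iii) $\sum_{i\in I_v}X^\circ_{i,l}\le u$ for all $l$.

We first bound the failure probabilities under $\mathbb P$. Singleton blocks always satisfy (i) and (iii).

For any other block, (i) fails with probability at most
$$\frac12\Big(\sum_{i\in I_v}q_i\Big)^2\le\frac92\,\eta\sum_{i\in I_v}\kappa_i.$$
For every block, (ii) fails with probability at most $se^{-u}$, by Markov's inequality and $\mathbb Ee^{-X_{i,l}}\le1$.

For (iii), use $e^x\le1+x+x^2$ for $x\le1$. Parts (c) and (b) of Lemma 3 give
$$\mathbb Ee^{X^\circ_{i,l}}\le1+(1+\sqrt6)\kappa_i+3\kappa_i\le e^{7\kappa_i}.$$
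So (iii) fails with probability at most $se^{7\eta-u}\le2se^{-u}$.

Since $\widetilde{\mathbb P}\le2\mathbb P$, the probability that some block is irregular in some copy is at most
$$2m\Big(\frac92\eta L+3sMe^{-u}\Big)=0.0015.$$
Let $\Omega$ be the event that (6) holds and every block is regular in every copy. Its probability is at least $1/13-0.0039\ge1/20$.

**Splicing.** For $J'\subseteq I$, define the following event for a single sequence:
$$\mathcal E_{J'}:=\Big\{\sum_{i\in I\setminus J'}X_{i,l}\le a_l+1+2su\ \text{ for all }l,\quad\sum_{i\in I\setminus J'}Z_i\le B\Big\}.$$
Let $\mathcal G$ be the event that $\mathcal E_{J'}$ holds for some set $J'$ of at most $s$ spiking coordinates.

Take the family $\mathcal S$ of Lemma 4. For $\sigma\in\mathcal S$, let $W^\sigma$ be the sequence that agrees with copy $\sigma(v)$ on block $I_v$. For each fixed $\sigma$, this sequence has law $\widetilde{\mathbb P}$, because $\widetilde{\mathbb P}$ is a product measure.

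On $\Omega$, apply Lemma 4 to $\xi_{v,j}:=\sum_{i\in I_v}X_i^j$ and $\zeta_{v,j}:=\sum_{i\in I_v}Z_i^j$, obtaining $\sigma$ and $F$. Let $J'$ consist of the spiking coordinates of $W^\sigma$ in the blocks indexed by $F$. We check that $W^\sigma\in\mathcal G$.

- By (i), $|J'|\le s$.
- By (6) and (ii), the blocks outside $F$ contribute at most $a_l+1+su$ to the $l$-th sum.
- By (iii), the blocks in $F$ contribute at most $su$ once $J'$ is removed.
- By (6), the total cost is at most $B$, and removing $J'$ cannot increase it.

Thus, on $\Omega$, some $W^\sigma$ lies in $\mathcal G$. A union bound over $\mathcal S$ gives
$$\frac1{20}\le|\mathcal S|\,\widetilde{\mathbb P}(\mathcal G)\le2|\mathcal S|\,\mathbb P(\mathcal G).$$

**Fixing the removed coordinates.** The event $\mathcal E_{J'}$ is independent of the coordinates in $J'$. Therefore
$$\mathbb P(\mathcal G)\le\sum_{|J'|\le s}\mathbb P(\mathcal E_{J'})\prod_{i\in J'}q_i\le(1+3L)^s\max_{|J'|\le s}\mathbb P(\mathcal E_{J'}).$$
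So some deterministic $J'$ with $|J'|\le s$ satisfies
$$\mathbb P(\mathcal E_{J'})\ge\frac1{40\,|\mathcal S|\,(1+3L)^s}.$$
Since $L\ge2$, each of $m$, $M$, $|\mathcal S|$ and $e^u$ is at most a power of $L$ whose exponent depends only on $s$. The lemma follows with $J:=J'\cup\{i^*\}$. ∎

## C Lower Bounds and Corollaries: Omitted Proofs

Fix a witness for $(a,b)$ and put $\pi:=\bigotimes_i\pi_i$. Under $\pi$, define
$$X_{i,1}:=\log\frac{d\pi_i^x}{dP_i}(x_i),\qquad X_{i,2}:=\log\frac{d\pi_i^y}{dQ_i}(y_i).$$
These variables are integrable and satisfy $\mathbb Ee^{-X_{i,l}}\le1$. Their means sum to at most $a$ and $b$, respectively.

We say that $x$ and $y$ are *confusable outside $J$* if some $z$ satisfies
$$\sum_{i\notin J}c_{0,i}(x_i,z_i)\le B_0,\qquad\sum_{i\notin J}c_{1,i}(y_i,z_i)\le B_1.$$
For a poolable adversary, it is enough that the sum of these two inequalities holds. To see this, set $x_i=y_i=z_i$ for $i\in J$ and apply Definition 1.

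### C.1 Useful Lemmas

**Lemma 5.** *Let $\mathcal E$ be an event on which $x$ and $y$ are confusable outside $J$, $\sum_{i\notin J}X_{i,1}\le a+t$, and $\sum_{i\notin J}X_{i,2}\le b+t$. Then every test that ignores $J$ satisfies $e^a\alpha+e^b\beta\ge e^{-t}\pi(\mathcal E)$.*

*Proof.* Put $\varphi_0(x):=\sup_{A_0(x)}\varphi$ and $\varphi_1(y):=\sup_{A_1(y)}(1-\varphi)$. Both functions ignore $J$, because the costs are nonnegative and vanish on the diagonal. If $x$ and $y$ are confusable outside $J$, then
$$\varphi_0(x)+\varphi_1(y)\ge1.\tag{7}$$
Under $\pi$, the vector $(x_i)_{i\notin J}$ has density $\exp(\sum_{i\notin J}X_{i,1})$ with respect to $\bigotimes_{i\notin J}P_i$. Hence
$$\mathbb E_\pi[\varphi_0(x)\mathbf 1_{\mathcal E}]\le\mathbb E_\pi\Big[\varphi_0(x)\,\mathbf 1\Big\{\sum_{i\notin J}X_{i,1}\le a+t\Big\}\Big]\le e^{a+t}\alpha.$$
Likewise, $\mathbb E_\pi[\varphi_1(y)\mathbf 1_{\mathcal E}]\le e^{b+t}\beta$. Adding the two bounds and using (7) proves the claim. ∎

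**Lemma 6.** *Suppose that $\omega>0$. For every test $\varphi$ and every $J$, some test $\varphi'$ ignores $J$ and satisfies $\alpha(\varphi')\le\omega^{-|J|}\alpha(\varphi)$ and $\beta(\varphi')\le\omega^{-|J|}\beta(\varphi)$.*

*Proof.* Let $O_i$ be the measure $\min(P_i,Q_i)$, normalized to have mass one. Then $O_i\le P_i/\omega$ and $O_i\le Q_i/\omega$. Define $\varphi'(z):=\mathbb E_w\,\varphi(z_{J^c},w)$, where $w\sim\bigotimes_{i\in J}O_i$.

If $z\in A_0(x)$, then $(z_{J^c},w)\in A_0(x_{J^c},w)$. Therefore
$$\alpha(\varphi')\le\mathbb E_{x\sim P}\,\mathbb E_w\sup_{A_0(x_{J^c},w)}\varphi\le\omega^{-|J|}\alpha(\varphi).$$
The bound on $\beta$ is proved in the same way. ∎

### C.2 Proof of Theorem 2

Apply Lemma 1 with $s=2$, $(a_1,a_2)=(a,b)$, budget $B_0+B_1$, and
$$Z_i:=c_{0,i}(x_i,z_i)+c_{1,i}(y_i,z_i).$$
Here $L=2+a+b$. We obtain a set $J$ with $|J|\le3$ and an event of probability at least $L^{-C_2}$. By poolability, this event satisfies the assumptions of Lemma 5 with $t=C_2\log L$.

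So every test that ignores $J$ has $e^a\alpha+e^b\beta\ge L^{-2C_2}$. Lemma 6 gives the bound for all tests when $\omega>0$, and that bound is trivial when $\omega=0$. ∎

### C.3 Proof of Theorem 3

If $n\le5$, take $J=[n]$. A test that ignores $J$ is constant and has $\alpha+\beta=1$.

Otherwise, remove a coordinate $i_1$ that maximizes $\mathbb E_{\pi_i}c_{1,i}$. The remaining means of these costs sum to at most $(1-1/n)B_1$. Put $L:=2+a+b$ and $\Lambda:=(C_3nL)^2$, and define
$$X_{i,3}:=\frac{\Lambda}{B_1}\,c_{1,i}(y_i,z_i),\qquad Z_i:=c_{0,i}(x_i,z_i).$$
If $B_1=0$, the costs $c_{1,i}$ vanish almost surely and we set $X_{i,3}:=0$. In both cases $X_{i,3}\ge0$, so $\mathbb Ee^{-X_{i,3}}\le1$.

Apply Lemma 1 to the remaining coordinates with $s=3$, $(a_1,a_2,a_3)=(a,b,(1-1/n)\Lambda)$ and budget $B_0$. Its parameter $L+a_3$ is at most $2\Lambda$, and
$$C_3\log(2\Lambda)\le2C_3\sqrt\Lambda\le\Lambda/n.$$
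Let $J$ be the resulting set together with $i_1$, so that $|J|\le5$. On the resulting event, $\sum_{i\notin J}X_{i,3}\le\Lambda$ and $\sum_{i\notin J}Z_i\le B_0$. Thus $z$ meets both budgets outside $J$.

For tests that ignore $J$, Lemma 5 now gives
$$e^a\alpha+e^b\beta\ge(2\Lambda)^{-2C_3}\ge(nL)^{-C}.$$
In either case, Lemma 6 gives the bound for all tests. ∎

### C.4 Proofs of the Corollaries

**Corollary 1.** Since $\omega>0$, the exponent $R$ is finite and $(R,R)$ is feasible. Theorem 2 gives the first inequality in (2).

If $R>0$, apply Theorem 1 to $(a,a)$ and let $a$ increase to $R$. This gives the last inequality in (2), which is trivial when $R=0$. In particular, $R\le\log(1/\mathrm{OPT})$. Substituting this into the polynomial factor proves the second claim. ∎

**Corollary 2.** Repeating a one-coordinate witness shows that $R\le nE(r)$. Conversely, let $\pi_1,\dots,\pi_n$ witness $(a,a)$. By convexity of $\mathrm{KL}$, their average witnesses $(a/n,a/n)$ for one coordinate with budget $r$. Hence $R=nE(r)$, and the upper bound on $n^*(\delta)$ follows from (2).

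Now suppose that $\mathrm{OPT}\le\delta$ for some $n$. Either $R\ge\log(1/\delta)$, or (2) and $\omega\ge1/2$ give
$$R\ge\log\frac1{16\delta}-C\log\Big(2+2\log\frac1\delta\Big).$$
In both cases, after enlarging $C$,
$$R\ge\log(1/\delta)-C\log\log(1/\delta).\tag{8}$$

It remains to handle values of $\delta$ that are not small. Take the repeated optimal witness and $J=\{n\}$. The pooled costs of the first $n-1$ coordinates are independent, with means at most $2r$. By Lemma 2 with $\gamma=1$, their sum is at most $2nr$ with probability at least $1/13$. When $r=0$, this holds almost surely.

On that event, (7) holds for every test that ignores $J$. By Pinsker's inequality, the laws of $x$ and $y$ under $\pi$ are within total variation $\sqrt{R/2}$ of $P$ and $Q$. Such tests therefore have $\alpha+\beta\ge1/13-\sqrt{2R}$. Lemma 6 then yields
$$\frac1{15}\ge\frac{2\,\mathrm{OPT}}{\omega}\ge\frac1{13}-\sqrt{2R},$$
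so $R\ge5\cdot10^{-5}$.

Together with (8), this gives $R\ge c\log(1/\delta)$ for all $\delta\le1/60$. Since $R=nE(r)$, the lower bound on $n^*(\delta)$ follows. If $E(r)=0$, no such $n$ exists. ∎
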